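# The Round Complexity of Noisy Global Optimization of Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a $\beta$-Hölder function of $d$ variables from $n$ noisy evaluations submitted in $M$ rounds. We assume only that the $t$-optimal points occupy volume $O(t^\alpha)$. For every $(d,\beta,\alpha)$, we determine up to an additive constant the number of rounds needed to match fully sequential methods within a small tolerance, which is polylogarithmic except at finitely many values of $\alpha$. A bounded number of rounds suffices exactly when $\alpha=0$, or when $\beta>2$ and $\alpha-\lfloor2\alpha\rfloor/2\notin(0,1/\beta]$. In all other cases, order $\log\log n$ rounds are necessary and sufficient. For $\beta>2$, the two regimes therefore alternate as $\alpha$ increases.

We also find the exact minimax exponent for every fixed $M$, over a range of parameters that contains all cases with $\alpha\beta\le d$ and $\beta\notin(2,4)$. A data-driven procedure attains the same upper bounds without knowing $\alpha$ or $\beta$ and without using an extra round.

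## 1 Introduction

Hyperparameter tuning, materials design and dose selection all require maximizing an unknown, non-concave function from noisy evaluations. In such applications many experiments can run in parallel, but each wait for results is slow. The number of rounds of experimentation is then a resource separate from the number of evaluations.

We consider a $\beta$-Hölder function $f$, searched over $[0,1]^d$ with a budget of $n$ evaluations. If nothing else is known, interaction does not improve the exponent of the optimization error: a passive design already attains $n^{-\beta/(2\beta+d)}$ up to logarithms (Wang et al., 2018; Paquier et al., 2026). Interaction helps when few points are nearly optimal. This is commonly expressed by the *margin condition* of Auer et al. (2007), under which the points within $t$ of the maximum value have volume $O(t^\alpha)$.

Under this condition and a further regularity condition on the level sets, Wang et al. (2018) obtained the local minimax rate $n^{-\beta/(2\beta+d-\alpha\beta)}$ with order $\log n$ rounds. They also showed that passive sampling gains nothing from the margin. What lies between one round and $\log n$ rounds has been understood only under shape constraints, and the known answers differ. Duchi et al. (2018) showed that convex problems with first- or second-order smoothness need order $\log\log n$ rounds. Belitser et al. (2012) showed that finitely many stages suffice to locate a unique nondegenerate maximum when $\beta>2$.

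This leaves three questions for general smooth functions. What accuracy is possible with $M$ rounds? When is a bounded number of rounds as good as full interaction? Does unknown smoothness cost additional rounds?

### 1.1 Main contribution

Our main result, Theorem 3, answers the second question for all parameters. When no bounded number of rounds suffices, coming within a factor $K$ of the sequential rate takes
$$\frac{\log(\log n/\log K)}{\log(1/\rho)}+O(1)$$
rounds, for an explicit $\rho\in(0,1)$. The answer is not monotone in the margin. For $d=8$ and $\beta=4$, two rounds suffice at $\alpha=1/2$ and at $\alpha=1$, but no fixed number suffices at $\alpha=3/5$.

The result follows from upper and lower bounds for each $M$ (Theorems 1 and 2), whose exponents coincide under the conditions of Corollary 1. The upper bound rests on a covering estimate for near-optimal sets in which the level and the resolution vary separately. The lower bound uses a random tree of bumps, in which decoy branches hide the branch leading to the maximum. The fully sequential exponent is derived along the way as the benchmark. Finally, Theorem 4 shows that adaptation costs no rounds.

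### 1.2 Related works

**Optimization under a margin condition.** Sequential rates under volume or packing conditions were studied by Auer et al. (2007), Bubeck et al. (2011), Minsker (2013) and Locatelli and Carpentier (2018). Liu et al. (2021) treated cumulative regret for $\beta>1$ and left growth conditions for future work. Our algorithm follows the elimination template of Wang et al. (2018), but its analysis does not assume regular level sets. Balancing bias and noise within each bin goes back at least to Perchet and Rigollet (2013). Cai et al. (2024) use previously collected data to skip coarse levels of a partition, as each of our rounds does.

**Limited adaptivity.** For cumulative regret, order $\log\log n$ batches arise in finite-armed, Lipschitz, kernel and nonparametric contextual bandits (Perchet et al., 2016; Feng et al., 2022; Li and Scarlett, 2022; Jiang and Ma, 2025). There, early batches must be small because exploration is charged. We charge only the final recommendation, so every round may use a fixed share of the budget. Our lower bound builds on round elimination (Agarwal et al., 2017) and on the nested packings of Duchi et al. (2018).

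**Geometry of sublevel sets.** Covering a semialgebraic set by counting the components of its sections is Vitushkin's method. Its use for smooth functions through Taylor approximation is due to Yomdin; see Yomdin and Comte (2004) and Friedland and Yomdin (2013). We prove the version we need.

### 1.3 Organization

Section 2 describes the model. Section 3 gives the algorithm and the main results, and Section 4 treats unknown smoothness. Section 5 lists what remains open. The proofs are in the appendices.

### 1.4 Notation

Write $\mathcal X=[0,1]^d$, $x\wedge y=\min\{x,y\}$, and $\|\cdot\|$ for the $\ell_\infty$ norm. A number $h$ is *dyadic* if $h=2^{-l}$ for an integer $l\ge0$. The *bins* of side $h$ are the $h^{-d}$ closed cubes of the regular partition of $\mathcal X$. We let $N(A,h)$ denote the number of these bins that meet $A$. Positive constants $c,C,n_0$ may change from line to line. They depend on the parameters of the function class, but never on $n$, $M$ or $f$.

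## 2 Problem formulation

### 2.1 Optimization with $M$ rounds

A query at $x\in\mathcal X$ returns $f(x)$ plus independent $N(0,1)$ noise. An *$M$-round policy* submits $M$ batches containing at most $n$ queries in total. The size and the locations of a batch may depend on a random seed and on the responses to earlier batches. The policy then recommends a point $\widehat x\in\mathcal X$. Taking $M=n$ allows every sequential policy.

Define the gap function and its sublevel sets by
$$g(x)=\sup f-f(x),\qquad S_t=\{x\in\mathcal X:g(x)\le t\}.$$

### 2.2 Assumptions

**Assumption 1 (Smoothness).** The function $f:\mathbb R^d\to\mathbb R$ belongs to $\mathcal H(\beta,L)$. That is, with $\ell=\lceil\beta\rceil-1$, its partial derivatives of order at most $\ell$ are bounded by $L$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

**Assumption 2 (Search region).** The supremum of $f$ over $\mathbb R^d$ is attained in $\mathcal X$.

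**Assumption 3 (Margin).** For all $t>0$, $\operatorname{vol}(S_t)\le C_\alpha t^\alpha$.

Let $\mathcal F$ be the class of such functions. The $M$-round minimax risk is
$$R_M(n)=\inf_{M\text{-round policies}}\ \sup_{f\in\mathcal F}\ \mathbb E\,g(\widehat x).$$

*Remark 1.* Assumption 1 gives $g(x+v)+g(x-v)-2g(x)\le C\|v\|^{\beta\wedge2}$. Since $g\ge0$ on $\mathbb R^d$,
$$g(x+v)\le2g(x)+C\|v\|^{\beta\wedge2}.\tag{1}$$
Applying (1) at a maximizer shows that $\mathcal F$ is empty if $\alpha>d/(\beta\wedge2)$. We therefore assume $0\le\alpha\le d/(\beta\wedge2)$. The class is also empty when $C_\alpha$ is too small, so we assume that $C_\alpha$ exceeds a sufficiently large constant depending on $(d,\beta,\alpha,L)$.

## 3 Minimax Rate of Convergence

### 3.1 Algorithm

The algorithm maintains a set of candidate maximizers. In each round it covers this set by the finest bins it can afford, fits a polynomial in each bin, and discards points that are visibly suboptimal.

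The *nodes* of a bin are the $(D+1)^d$ points of its equispaced tensor grid. Values at the nodes determine a unique polynomial of degree at most $D$ in each variable. For a smoothness input $b$, set $\tau(h)=\lceil8h^{-2b}\log n\rceil$.

**Algorithm 1** (inputs: $n$, $M$, budget per round $T$, smoothness $b$, degree $D$).

1. Set $A_0=\mathcal X$.
2. For $i=1,\dots,M$:
   - Let $h_i$ be the smallest dyadic $h$ with $(D+1)^d\,\tau(h)\,N(A_{i-1},h)\le T$.
   - In every bin of side $h_i$ that meets $A_{i-1}$, query each node $\tau(h_i)$ times.
   - Let $\widehat f_i$ interpolate the sample means in each such bin. Points shared by several bins are assigned by a fixed rule.
   - Set $A_i=\{x\in A_{i-1}:\widehat f_i(x)\ge\sup_{A_{i-1}}\widehat f_i-2h_i^b\log n\}$.
3. Output $A_M$ and any point $\widehat x\in A_M$.

The algorithm does not use $\alpha$, $C_\alpha$ or $L$.

### 3.2 Minimax rate of convergence

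Decompose the margin exponent as
$$\alpha=\frac j2+a,\qquad j=\begin{cases}0,&\beta\le2,\\ \lfloor2\alpha\rfloor,&\beta>2.\end{cases}$$
In our hard instances, $f$ falls off quadratically in $j$ directions, and $a$ is the margin exponent in the remaining directions. Define
$$\Phi_1(u)=\frac{\beta(1+\alpha u)}{2\beta+d},\qquad\Phi_2(u)=\frac{\beta(1+au)}{2\beta+d-j},\qquad\Phi_3(u)=\frac{\beta}{2\beta+d-j-1}.$$
Let $\Phi=\Phi_1=\Phi_2$ if $\beta\le2$, and $\Phi=\min\{\Phi_1,\Phi_2,\Phi_3\}$ if $\beta>2$. One round of Algorithm 1 turns accuracy $n^{-u}$ into accuracy roughly $n^{-\Phi(u)}$. Accordingly, set
$$u_0=0,\quad u_{M+1}=\Phi(u_M);\qquad v_1=u_1=\frac\beta{2\beta+d},\quad v_{M+1}=\Phi_2(v_M).$$
Also define
$$u_\infty=\frac{\beta}{2\beta+d-\theta},\qquad\theta=\begin{cases}\alpha\beta,&\beta\le2,\\ j+(a\beta\wedge1),&\beta>2,\end{cases}\qquad\rho=\frac{a\beta}{2\beta+d-j}.$$
For $\beta>2$ we have $\theta=\min\{\alpha\beta,\,j+a\beta,\,j+1\}$. Hence, in all cases, $\Phi(u)-u$ has the sign of $u_\infty-u$ for $u\ge0$. As $\Phi$ is continuous and nondecreasing, $u_M\uparrow u_\infty\le1/2$.

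Finally, put $\Lambda_n=\log n$, except when $\beta>2$ and $a\beta=1$, where $\Lambda_n=\exp(\sqrt{\log n})$.

**Theorem 1 (Upper bound).** *Let $n\ge n_0$ and $M\le\log n$. Algorithm 1 with $T=n/M$, $b=\beta$ and $D=\lceil\beta\rceil$ satisfies*
$$\sup_{f\in\mathcal F}\mathbb E\,g(\widehat x)\le\Lambda_n^C\,n^{-u_M}.$$

**Theorem 2 (Lower bound).** *The following hold for all $n,M\ge1$.*

*(i) $R_M(n)\ge c\,n^{-u_\infty}$.*

*(ii) If $j<d$ and $a\beta\le d-j$, then $R_M(n)\ge c^M n^{-v_M}$.*

Thus $u_\infty$ is the fully sequential exponent. The number of rounds needed to come within a factor $K$ of this benchmark is
$$M(n,K)=\min\{M:R_M(n)\le Kn^{-u_\infty}\}.$$

**Theorem 3 (Round complexity).** *There are constants $C,C'$ such that the following hold for $n\ge n_0$ and $\Lambda_n^C\le K\le n$.*

*(i) Suppose that $\alpha=0$, or that $\beta>2$ and $a\notin(0,1/\beta]$. Then $M(n,K)$ is bounded by a constant depending only on $(d,\beta,\alpha)$.*

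*(ii) In every other case, $0<\rho<1$ and*
$$\left|M(n,K)-\frac{\log(\log n/\log K)}{\log(1/\rho)}\right|\le C'.$$

**Corollary 1 (Exact exponent).** *Suppose that $j<d$ and $a\beta\le d-j$, and that either $j=0$ or $\beta\ge2+2\alpha\beta/(2\beta+d)$. These conditions hold whenever $\alpha\beta\le d$ and $\beta\notin(2,4)$. Then $u_M=v_M\wedge u_\infty$, and for $n\ge n_0$ and $M\le\log n$,*
$$c^Mn^{-u_M}\le R_M(n)\le\Lambda_n^Cn^{-u_M}.$$

We record some consequences.

- For $\beta\le2$, the $M$-round exponent is $\frac{\beta}{2\beta+d-\alpha\beta}\big(1-(\frac{\alpha\beta}{2\beta+d})^M\big)$. If $\alpha>0$, every additional round brings a polynomial gain.
- For $\beta>2$ and $j=0,\dots,d-1$, order $\log\log n$ rounds are needed when $\alpha\in(\frac j2,\frac j2+\frac1\beta]$. Boundedly many suffice when $\alpha\in(\frac j2+\frac1\beta,\frac{j+1}2]$.
- If $\beta\ge4$, $\alpha\beta\le d$ and $2\alpha$ is a positive integer, exactly two rounds are needed to attain the sequential exponent. No concavity or uniqueness of the maximizer is required.
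- The two regimes differ in the shape of the hardest near-optimal sets. In the bounded regime, these are thin neighborhoods of a surface of integer dimension. Once the surface is located to within one bin, further localization saves nothing. In the other regime, the number of bins to examine keeps shrinking as the accuracy improves.

## 4 Adaptivity

Suppose we know only that $\beta\in[\underline\beta,\overline\beta]$, with $\underline\beta>0$. One could run Algorithm 1 for several values of $b$ and then evaluate the competing recommendations, but this would cost a round. We avoid that cost by intersecting the candidate sets, following the principle of Lepski (1991) and Goldenshluger and Nemirovski (1997).

**Algorithm 2.**

1. Let $b_1<\dots<b_I$ be the points $\underline\beta+k/\log n$, $k=0,1,\dots$, that lie in $[\underline\beta,\overline\beta]$.
2. Run $I$ copies of Algorithm 1 in parallel. Copy $k$ uses $b=b_k$, $D=\lceil\overline\beta\rceil$ and $T=n/(IM)$, and returns a set $A^{(k)}$.
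3. Find the largest $k$ for which $A^{(1)}\cap\dots\cap A^{(k)}$ is nonempty, and output any point of this intersection.

**Theorem 4 (Upper bound).** *Algorithm 2 uses $M$ rounds. It satisfies the bound of Theorem 1 for every $\beta\in[\underline\beta,\overline\beta]$ and all $\alpha$, $C_\alpha$ and $L$, with constants that may also depend on $\overline\beta$.*

## 5 Discussion

We have determined, for all smoothness and margin parameters, whether boundedly many rounds match sequential optimization, and how many rounds are needed when they do not.

Several finer questions remain open. Outside the conditions of Corollary 1, we do not determine the exponent for each individual $M$. There, estimates of derivatives may localize the maximizers faster than our elimination rule does. We have not optimized logarithmic factors, and we do not know whether $\exp(\sqrt{\log n})$ can be replaced by $\log n$ when $a\beta=1$.

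It would also be useful to treat Sobolev balls and Matérn kernels. Our lower bound uses many bumps at once. This is free in the Hölder norm but not in a Sobolev norm, so those classes may need fewer rounds.

## Appendix A. Proof of Theorems 1 and 4

The first lemma bounds the cost of a round.

**Lemma 1.** *Let $f\in\mathcal F$ and $n\ge n_0$. Let $h\ge n^{-1/\beta}$ be dyadic and let $t\ge h^\beta$. If $\beta\le2$, then $N(S_t,h)\le Ct^\alpha h^{-d}$. If $\beta>2$, then*
$$N(S_t,h)\le\Lambda_n^C\max\{t^\alpha h^{-d},\ t^ah^{-(d-j)},\ h^{-(d-j-1)}\}.$$

The second lemma describes the output of Algorithm 1.

**Lemma 2.** *Let $f\in\mathcal F$, $n\ge n_0$, $M\le\log n$, $0<b\le\beta$ and $n/\log^3n\le T\le n/M$. Fix $D\ge\lceil\beta\rceil$. With probability at least $1-n^{-2}$:*

*(a) $A_M$ contains every maximizer of $f$ in $\mathcal X$;*

*(b) if $b\ge\beta-1/\log n$, then $g\le\Lambda_n^Cn^{-u_M}$ on $A_M$.*

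Theorem 1 follows from (b), because $g\le2L$ and $u_M\le1/2$.

For Theorem 4, let $k^*$ be the largest index with $b_{k^*}\le\beta$. With probability at least $1-In^{-2}$, the conclusions of Lemma 2 hold for all copies $k\le k^*$. By (a), the sets $A^{(1)},\dots,A^{(k^*)}$ have a common point. The output therefore lies in $A^{(k^*)}$, to which (b) applies. ∎

### A.1 Proof of Lemma 1

By (1), a bin of side $h$ that meets $S_t$ is contained in $S_{2t+Ch^{\beta\wedge2}}$. Assumption 3 then gives, for every $t>0$ and dyadic $h$,
$$N(S_t,h)\le C(t+h^{\beta\wedge2})^\alpha h^{-d}.\tag{2}$$
This proves the lemma when $t\ge2^{-\beta}h^{\beta\wedge2}$, which covers $\beta\le2$.

Now let $\beta>2$ and $t<2^{-\beta}h^2$. If $a=0$, then (2) gives $N(S_t,h)\le Ch^{j-d}$, as required. So assume $a>0$. Then $k:=d-j-1\ge0$.

**Step 1: comparing two resolutions.** We claim that for dyadic $r,h$ with $r^{\beta/2}\le h\le r$,
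$$h^kN(S_{r^\beta},h)\le C_2\big(r^kN(S_{r^\beta},r)+r^{a\beta}/h\big).\tag{3}$$

Let $B$ be a bin of side $r$ that meets $S_{r^\beta}$. A Taylor polynomial $P_B$ of degree $\ell$ satisfies $|g-P_B|\le C_1r^\beta$ on $B$. Hence $E_B=\{x\in B:P_B(x)\le(1+C_1)r^\beta\}$ satisfies
$$S_{r^\beta}\cap B\subset E_B\subset S_{(1+2C_1)r^\beta}.$$
Let $h'$ be the smallest dyadic number with $h'\ge r^{\beta/2}$, so that $h'\le h$. Rescale $B$ to $\mathcal X$, apply Lemma 3 of Appendix D with $\delta=h/r$ and $\delta'=h'/r$, and sum over $B$. This gives
$$N(S_{r^\beta},h)\le C(r/h)^kN(S_{r^\beta},r)+C(h'/h)^{k+1}N(S_{(1+2C_1)r^\beta},h').$$
Since $(h')^2\le4r^\beta$, (2) bounds the last covering number by $Cr^{\alpha\beta}(h')^{-d}$. The last term is thus at most
$$Ch^{-k-1}r^{\alpha\beta}(h')^{-j}\le Ch^{-k-1}r^{a\beta}.$$
This proves (3).

**Step 2: iterating.** Put $U_l=2^{-kl}N(S_{2^{-\beta l}},2^{-l})$, so that $U_l\le2^{dl}$. Since the sets $S_t$ are nested, (3) gives
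$$U_{l'}\le C_2\big(U_l+2^{l'-a\beta l}\big)\qquad\text{whenever }l\le l'\le\beta l/2.$$
We deduce that
$$U_l\le\Lambda_n^C\big(1+2^{(1-a\beta)l}\big)\qquad\text{for }l\le\log_2n.\tag{4}$$

- *Case $a\beta<1$.* Fix an integer $s\ge1$ with $C_22^{-(1-a\beta)s}\le1/2$, and let $W_l=2^{-(1-a\beta)l}U_l$. For $l\ge2s/(\beta-2)$ we have $W_{l+s}\le W_l/2+C_22^s$. So $W_l$ is bounded.
- *Case $a\beta>1$.* Take $l=\lceil l'/(a\beta)\rceil$, which is allowed because $a<1/2$. Then $U_{l'}\le C_2(U_l+1)$. After $O(\log(2+l'))$ such steps the index is bounded by a constant. So $U_{l'}\le C(1+l')^C$.
- *Case $a\beta=1$.* Let $s=\lceil\sqrt{\log n}\rceil$. For $l\ge2s/(\beta-2)$ we have $U_{l+s}\le C_2(U_l+2^s)$. From any index up to $\log_2n$, at most $Cs$ steps lead down to an index at most $Cs$. So $U_l\le e^{Cs}$.

**Step 3: conclusion.** Let $r$ be the smallest dyadic number with $r^\beta\ge t$. Then $r\ge h$ and $r^\beta<2^\beta t<h^2$, so (3) applies. By (4),
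$$r^kN(S_{r^\beta},r)\le\Lambda_n^C(1+r^{a\beta}/r)\le\Lambda_n^C(1+r^{a\beta}/h).$$
Therefore $N(S_t,h)\le\Lambda_n^C(h^{-k}+t^ah^{-k-1})$. ∎

### A.2 Proof of Lemma 2

The sets $A_i$ are never empty, and $h=1$ is affordable for $n\ge n_0$. So the algorithm is well defined.

Given the earlier rounds, a sample mean in round $i$ deviates from its expectation by more than $h_i^b$ with probability at most $2n^{-4}$. Each round has at most $T$ means. Hence, with probability at least $1-2n^{-3}$, no such deviation occurs. We work on this event.

Interpolation reproduces Taylor polynomials of degree $\ell$. Its operator norm in the supremum norm depends only on $(d,D)$. So on $A_{i-1}$,
$$|\widehat f_i-f|\le C(h_i^b+h_i^\beta)\le h_i^b\log n.$$
By induction no maximizer is discarded, which proves (a). It also follows that
$$g\le4h_i^b\log n\quad\text{on }A_i.\tag{5}$$

For (b), let $\widetilde n=n/\Lambda_n^{C_3}$, with $C_3$ chosen below. Put $e_i=\widetilde n^{-u_i}$ and $t_i=e_i\log^2n$. We show by induction that $A_i\subset S_{t_i}$. This holds for $i=0$ because $g\le2L$.

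Assume it holds for $i-1$, and choose a dyadic $h\in[e_i^{1/\beta},2e_i^{1/\beta})$. Then $h\ge n^{-1/(2\beta)}$ and $h^\beta\le t_{i-1}$. Moreover $h^{-2b}\le e_i^{-2}$. By Lemma 1, the cost of using side $h$ in round $i$ is at most
$$\Lambda_n^C\,e_i^{-2}\max\{e_{i-1}^\alpha e_i^{-d/\beta},\ e_{i-1}^ae_i^{-(d-j)/\beta},\ e_i^{-(d-j-1)/\beta}\},$$
where only the first term is present if $\beta\le2$.

The inequality $u_i\le\Phi_k(u_{i-1})$ says exactly that $e_i^{-2}$ times the $k$th term is at most $\widetilde n$. So the cost is at most $\Lambda_n^C\widetilde n$, with $C$ independent of $C_3$ and $i$. Taking $C_3=C+3$ makes the cost at most $T$, and hence $h_i\le h$.

Finally, $h^{b-\beta}\le\exp(1/(2\beta))$, so $h_i^b\le Ce_i$. By (5), $A_i\subset S_{t_i}$. The case $i=M$ gives (b). ∎

## Appendix B. Proof of Theorem 2

Write $p=d-j$ and $x=(y,z)\in\mathbb R^j\times\mathbb R^p$. The construction in Steps 1 and 2 uses only
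$$p\ge1,\qquad0\le a\beta\le p,\qquad\alpha\le j/2+a,\qquad0=:v_0\le v_1\le\dots\le v_M.\tag{6}$$

### Step 1: constructing a random function

**Scales.** Let $\kappa\le1/64$ be a small constant, depending only on $(d,\beta)$, to be fixed later. Set
$$h_i=\tfrac18\kappa^in^{-v_i/\beta},\quad\varepsilon_i=h_i^\beta\quad(0\le i\le M),\qquad w_i=\tfrac18\kappa^in^{-av_{i+1}/p}\quad(0\le i<M).$$
For $i<M$, let $r_i=h_i\wedge w_i$ and $m_i=\lceil(w_i/r_i)^p\rceil$. Let $r_M=w_M=0$ and $m_M=1$. Then $m_0=1$. By (6), for $i<M$,
$$h_{i+1}\le\kappa r_i,\qquad w_{i+1}\le\kappa w_i,\qquad w_i^p\le m_ir_i^p\le2w_i^p,\qquad w_i^p\le\kappa^{-p}\varepsilon_{i+1}^a.\tag{7}$$

**Bumps.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\omega(s)=(1-\max\{s,0\}^\beta)\chi(s)$. A *level-$i$ bump* with center $\mu$ is the function
$$x\mapsto\varepsilon_i\prod_{k\le j}\omega\Big(\frac{|x_k-\mu_k|-h_i}{h_i}\Big)\prod_{k>j}\omega\Big(\frac{|x_k-\mu_k|-r_i}{h_i}\Big).$$
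It vanishes outside its *box*, the cube of half-width $2h_i$ around $\mu$. It equals $\varepsilon_i$ on its *top*, which has half-width $h_i$ in $y$ and $r_i$ in $z$.

**Placement.** Level $i$ has $m_i$ labeled bumps. The level-$0$ bump has center $(Y,Z)$ drawn uniformly from $[3/8,5/8]^d$. All other centers also have $y$-coordinate $Y$.

For $i<M$, the $z$-projection of each level-$i$ top contains $\lfloor r_i/(4h_{i+1})\rfloor^p$ cubes of half-width $4h_{i+1}$ with disjoint interiors. We fix their positions relative to the center of the bump and call them *slots*. A slot is indexed by the label of its bump and by its relative position. By (7), the total number $J_{i+1}$ of these slots satisfies
$$J_{i+1}\ge\Big(\frac{w_i}{8h_{i+1}}\Big)^p,\qquad m_{i+1}\le2\Big(\frac{\kappa w_i}{h_{i+1}}\Big)^p\le\frac{J_{i+1}}4.\tag{8}$$

Assign the level-$(i+1)$ bumps to slots by a uniformly random injection. Displace each from the center of its slot by a uniform shift in $[-h_{i+1},h_{i+1}]^p$. The owner of the slot is its *parent*. All random choices are independent, and we denote them collectively by $\Theta$.

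Boxes of the same level are disjoint and lie in $\mathcal X$. For $i\ge1$, the $h_i$-neighborhood of a level-$i$ box lies in the top of its parent.

Let $F_i$ be the sum of the level-$i$ bumps, let $F=\sum_{i=0}^MF_i$, and define
$$f(x)=\lambda\Big(F(x)-\sum_{k\le j}\sin^2(y_k-Y_k)\Big).$$
Here $0<\lambda\le1-64^{-\beta}$ is a small constant. In particular, $\lambda\sum_{s\ge i}\varepsilon_s\le\varepsilon_i$ for every $i$.

### Step 2: verifying the assumptions

**Smoothness.** The function $\omega$ lies in $\mathcal H(\beta,C)$. For $r\ge0$,
$$\omega(|s|-r)=\omega(s-r)+\omega(-s-r)-1.$$
So each level-$i$ bump has the form $h_i^\beta\Psi((x-\mu)/h_i)$ with $\Psi\in\mathcal H(\beta,C)$.

Since boxes of a level are disjoint, $|\partial^\nu F_i|\le Ch_i^{\beta-|\nu|}$ for $|\nu|\le\ell$. These bounds are summable in $i$. For $|\nu|=\ell$, each $\partial^\nu F_i$ is $(\beta-\ell)$-Hölder with constant $C$.

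Fix $|\nu|=\ell$ and points $x,x'$ at distance $\delta$. The levels with $h_i<\delta$ contribute at most $C\delta^{\beta-\ell}$ to $|\partial^\nu F(x)-\partial^\nu F(x')|$, by a geometric sum.

Among the remaining levels, let $i$ be the largest with a nonzero contribution, if there is one. One of the two points lies in a level-$i$ box. Both points therefore lie in the top of each ancestor of that bump, and all earlier levels contribute zero. Level $i$ itself contributes at most $C\delta^{\beta-\ell}$.

Thus $F\in\mathcal H(\beta,C)$ with $C$ independent of $M$. For small $\lambda$, $f\in\mathcal H(\beta,L)$.

**Search region.** The supremum of $f$ equals $\lambda\sum_i\varepsilon_i$. It is attained at the center of the level-$M$ bump.

**Margin.** Put $G(z)=\sum_i(\varepsilon_i-F_i(Y,z))$, a sum of nonnegative terms. Since $F(y,z)\le F(Y,z)$,
$$g(y,z)\ge\lambda\Big(\sum_{k\le j}\sin^2(y_k-Y_k)+G(z)\Big).$$
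We claim that $\operatorname{vol}\{z\in[0,1]^p:G(z)\le t\}\le Ct^a$ for all $t>0$. This is trivial for $t\ge\varepsilon_0$.

Otherwise, $\varepsilon_{i+1}\le t<\varepsilon_i$ for some $i$, where $\varepsilon_{M+1}:=0$. Then $G(z)\le t$ forces $F_i(Y,z)\ge\varepsilon_i-t>0$. Since $\omega(s)\le1-s^\beta$ on $[0,1]$, the point $z$ is within $r_i+t^{1/\beta}$ of a level-$i$ center. The volume is thus at most $m_i2^p(r_i+t^{1/\beta})^p$.

If $m_i>1$, then $r_i=h_i>t^{1/\beta}$, and this is at most $Cw_i^p$. If $m_i=1$, it is at most $C(w_i^p+t^{p/\beta})$. Both are at most $Ct^a$ by (6) and (7), which proves the claim.

It follows that $\operatorname{vol}(S_t)\le Ct^{j/2+a}\le Ct^\alpha$ for $t\le1$, with $C$ independent of $n$ and $M$. Hence $f\in\mathcal F$ for every $\Theta$.

### Step 3: eliminating one round at a time

Fix an $M$-round policy. Call the level-$M$ bump and its ancestors *special*, and let $B_0\supset\dots\supset B_M$ be their boxes. Let $Q_i$ be the number of round-$i$ queries in $B_i$.

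For $1\le i\le M$, let $f^{(i)}$ be $f$ with the special level-$i$ bump and all its descendants removed. Then $|f-f^{(i)}|\le\varepsilon_i\mathbf 1_{B_i}$. Let $\mathbb P$ be the joint law of $\Theta$, the seed and the data when responses come from $f$. Let $\mathbb P_i$ be the same law when they come from $f^{(i)}$.

**The first round.** The first batch is independent of $\Theta$, and the center of $B_1$ has density at most $4^d$. Since $(2+d/\beta)v_1=1$,
$$\varepsilon_1^2\,\mathbb EQ_1\le Cn\varepsilon_1^2h_1^d\le C\kappa^{2\beta}.\tag{9}$$

**Later rounds.** Let $\Theta_{-i}$ consist of all of $\Theta$ except the slot and shift of the special level-$i$ bump. The label of this bump is determined by the injections at levels above $i$, so it is independent of the choices at level $i$.

Given $\Theta_{-i}$, its slot is therefore uniform among $J_i-m_i+1\ge J_i/2$ free slots, and its shift is uniform. These slots are spread over all level-$(i-1)$ bumps, which is the purpose of the decoys.

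The function $f^{(i)}$ depends only on $\Theta_{-i}$. So under $\mathbb P_i$, this conditional law is unchanged if we also condition on the seed and the data. By (8), the $z$-center of $B_i$ then has density at most
$$(2/J_i)(2h_i)^{-p}\le Cw_{i-1}^{-p}.$$

For $i<M$, the position of $B_{i+1}$ relative to $B_i$ is determined by $\Theta_{-i}$. Each query thus falls in $B_{i+1}$ with conditional probability at most $C(h_{i+1}/w_{i-1})^p$. Since $(2+p/\beta)v_{i+1}=1+av_i$,
$$\varepsilon_{i+1}^2\,\mathbb E_iQ_{i+1}\le C\kappa^{2\beta(i+1)}n^{1+av_i-(2+p/\beta)v_{i+1}}=C\kappa^{2\beta(i+1)}.\tag{10}$$
The constants in (9) and (10) depend only on $d$.

For $i=M$, all $J_M\ge4$ slots are free, and the $z$-projection of $B_M$ lies in the interior of its slot. Hence
$$\mathbb P_M(\widehat x\in B_M)\le1/4.\tag{11}$$

**Returning to the true law.** Assume $\kappa^\beta\le1/2$, and define
$$\mathcal G_i=\{\varepsilon_s^2Q_s\le\kappa^{\beta s}\text{ for all }1\le s\le i\}.$$
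On $\mathcal G_i$, the sum of $(f-f^{(i)})^2$ over the queries of the first $i$ rounds is at most
$$\varepsilon_i^2\sum_{s\le i}Q_s\le\sum_{s\le i}\kappa^{2\beta(i-s)}\kappa^{\beta s}\le2\kappa^{\beta i}.$$
Apply Lemma 4 of Appendix D conditionally on $\Theta$ and the seed. For every event $\mathcal A$ determined by these and by the first $i$ rounds,
$$\mathbb P(\mathcal G_i\cap\mathcal A)\le\mathbb P_i(\mathcal A)+\kappa^{\beta i/2}.$$
The variable $Q_{i+1}$ is determined in this way, and so is $\widehat x$ when $i=M$. Markov's inequality and (9)–(11) now give
$$\mathbb P(\mathcal G_1^c)\le C\kappa^\beta,\qquad\mathbb P(\mathcal G_i\setminus\mathcal G_{i+1})\le C\kappa^{\beta(i+1)}+\kappa^{\beta i/2},$$
$$\mathbb P(\mathcal G_M\cap\{\widehat x\in B_M\})\le\tfrac14+\kappa^{\beta M/2}.$$
Summing shows that $\mathbb P(\widehat x\in B_M)\le1/2$ for a sufficiently small $\kappa$, independent of $M$.

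Outside $B_M$ we have $g\ge\lambda\varepsilon_M$. Thus
$$\mathbb E\,g(\widehat x)\ge\lambda\varepsilon_M/2\ge c^Mn^{-v_M},$$
which proves (ii).

### Step 4: sequential policies

Suppose $(j,a)$ satisfies the first three conditions in (6). Use the construction with levels $0$ and $1$ only, and replace $v_1$ by $v=\beta/(2\beta+p-a\beta)$. For a policy with any number of rounds, let $Q$ count all queries in $B_1$.

Under $\mathbb P_1$ the data are independent of the slot of $B_1$, so $\mathbb E_1Q\le n/J_1$. By (8),
$$\mathsf{KL}(\mathbb P_1\|\mathbb P)\le\tfrac12\varepsilon_1^2\,\mathbb E_1Q\le C\kappa^{2\beta}n^{1-(2+p/\beta-a)v}=C\kappa^{2\beta}.$$
Pinsker's inequality and (11) give $\mathbb P(\widehat x\in B_1)\le1/2$ for small $\kappa$. The risk is therefore at least $cn^{-v}$.

We have $v=u_\infty$ if $\beta\le2$, or if $a\beta\le1$ and $j<d$. If $\beta>2$, $a\beta>1$ and $j+1<d$, we use the pair $(j+1,0)$ in place of $(j,a)$. It satisfies (6) and again gives $v=u_\infty$.

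In the remaining cases, $\beta>2$ and $u_\infty=1/2$. Let $\varphi:\mathbb R^d\to[0,1]$ be smooth, supported in $(-1/4,1/4)^d$, with $\varphi(0)=1$. With $\mu^{(1)}=(\frac14,\dots,\frac14)$ and $\mu^{(2)}=(\frac34,\dots,\frac34)$, define
$$f_s(x)=\lambda\Big(n^{-1/2}\varphi(x-\mu^{(s)})-\sum_{k\le d}\cos^2(2\pi x_k)\Big),\qquad s=1,2.$$
Both gap functions are at least $\lambda\sum_k\cos^2(2\pi x_k)$. So both functions satisfy the margin condition with exponent $d/2\ge\alpha$, and they lie in $\mathcal F$ for small $\lambda$.

The two laws of the data have divergence at most $\lambda^2/2$, hence total variation distance at most $1/2$. The two bumps have disjoint supports. So for one value of $s$, with probability at least $1/4$ under $f_s$, the point $\widehat x$ misses the bump of $f_s$ and loses at least $\lambda n^{-1/2}$. This completes (i). ∎

## Appendix C. Proof of Theorem 3 and Corollary 1

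**Theorem 3(i).** If $\alpha=0$, then $u_1=u_\infty$. Otherwise $\beta>2$, and there are two cases.

- If $a\beta>1$, then $\Phi_3\equiv u_\infty$. Since $j+1<j+a\beta\le\alpha\beta$, both $\Phi_1(u_\infty)$ and $\Phi_2(u_\infty)$ exceed $u_\infty$.
- If $a=0$, then $j\ge1$ and $\Phi_2\equiv u_\infty<\Phi_3$. Since $\alpha\beta>j$, we have $\Phi_1(u_\infty)>u_\infty$.

In both cases $\Phi$ equals $u_\infty$ on a neighborhood of $u_\infty$. As $u_M\to u_\infty$, the sequence reaches $u_\infty$ after finitely many steps. Theorem 1 then applies.

**Theorem 3(ii).** Here $a>0$, $j<d$ and $a\beta\le d-j$. The map $\Phi_2$ has slope $\rho\in(0,1)$ and fixed point $u_\infty>u_1$. Hence
$$u_\infty-v_M=\rho^{M-1}(u_\infty-u_1).$$

Next, $\Phi=\Phi_2$ on a left neighborhood of $u_\infty$. Indeed, $\Phi_1=\Phi_2$ if $j=0$, and $\Phi_1(u_\infty)>u_\infty$ if $j\ge1$. Also $\Phi_3\ge u_\infty$ when $\beta>2$. It follows that $u_\infty-u_M\le C\rho^M$.

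Theorems 1 and 2 now give, for $M\le\log n$,
$$c^M\exp(c\rho^M\log n)\le n^{u_\infty}R_M(n)\le\Lambda_n^{C_4}\exp(C\rho^M\log n),$$
where we may take $C_4\ge1$.

Let $K\ge\Lambda_n^{2C_4}$. The right side is at most $K$ once $C\rho^M\log n\le\frac12\log K$. This gives the upper bound on $M(n,K)$. In particular, $M(n,K)\le C\log\log n\le C\log K$.

At $M=M(n,K)$, the left side yields
$$\rho^M\log n\le C(M+\log K)\le C\log K,$$
which is the lower bound. ∎

**Corollary 1.** For $\beta\le2$ we have $u_M=v_M$. Let $\beta>2$. Rearranging shows that $\Phi_2(u)\le\Phi_1(u)$ if and only if $j\,\Phi_1(u)\le j\beta u/2$. For $u\ge u_1$,
$$\frac{\Phi_1(u)}u\le1+\frac{\alpha\beta}{2\beta+d}.$$
So the hypotheses give $\Phi=\Phi_2\wedge\Phi_3$ on $[u_1,\infty)$.

If $a\beta\le1$, then $v_M\le u_\infty\le\Phi_3$. If $a\beta>1$, then $\Phi_3\equiv u_\infty$. In either case, induction gives $u_M=v_M\wedge u_\infty$. The bounds follow from Theorems 1 and 2.

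It remains to check the stated sufficient condition. Suppose $\alpha\beta\le d$. If $\beta\le2$, the hypotheses are immediate. If $\beta\ge4$, then $j\le2d/\beta<d$ and $a\beta=\alpha\beta-j\beta/2\le d-j$. Finally, $2+2\alpha\beta/(2\beta+d)<4\le\beta$. ∎

## Appendix D. Auxiliary lemmas

We use the following consequence of Milnor (1964). A subset of $\mathbb R^m$ defined by $s$ non-strict polynomial inequalities of degree at most $\ell$ has at most $C(m,s,\ell)$ connected components.

**Lemma 3.** *Let $E=\{x\in\mathcal X:P(x)\le0\}$, where $P$ is a polynomial of degree at most $\ell$. For dyadic $\delta'\le\delta$ and $k\in\{0,\dots,d-1\}$,*
$$N(E,\delta)\le C\delta^{-k}+C(\delta'/\delta)^{k+1}N(E,\delta'),$$
*where $C$ depends only on $(d,\ell)$.*

*Proof.* Let $\xi$ be uniform on $[0,\delta)^d$. Let $N'$ be the number of closed cubes of the grid $\xi+\delta\mathbb Z^d$ that meet $E$. Then $N(E,\delta)\le3^dN'$.

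For each such cube, choose a face of least dimension that meets $E$, counting the cube itself as a face. Let $H$ be the affine hull of this face. The set $E$ misses the relative boundary of the face. Its relative interior therefore contains a whole connected component of $E\cap H$.

Each face belongs to at most $2^d$ cubes, and $E\cap H$ has at most $C$ components. Writing $\pi_I$ for projection onto the coordinates in $I$, and grouping the planes $H$ by the coordinates they fix, we obtain
$$N'\le C\sum_{I\subset\{1,\dots,d\}}\#\big(\pi_IE\cap(\pi_I\xi+\delta\mathbb Z^I)\big).$$

The term for $I=\varnothing$ is at most $1$. Every other term has expectation $\delta^{-|I|}\operatorname{vol}_{|I|}(\pi_IE)$. If $|I|\le k$, this is at most $\delta^{-k}$. If $|I|>k$, it is at most
$$(\delta'/\delta)^{|I|}N(E,\delta')\le(\delta'/\delta)^{k+1}N(E,\delta').\qquad∎$$

**Lemma 4.** *Let $\mathbb P$ and $\mathbb P'$ be the laws of the transcript of a deterministic procedure making at most $n$ queries, under mean functions $f$ and $f'$. Let $\mathcal E$ be an event on which the queries $X_t$ satisfy $\sum_t(f-f')^2(X_t)\le\delta^2$. Then $\mathbb P(\mathcal E)\le\mathbb P'(\mathcal E)+\delta/2$.*

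*Proof.* Define a third law $\mathbb P''$ as follows. Response $t$ has mean $f(X_t)$ if $\sum_{s\le t}(f-f')^2(X_s)\le\delta^2$, and mean $f'(X_t)$ otherwise. The densities of $\mathbb P$ and $\mathbb P''$ agree on $\mathcal E$. By the chain rule, $\mathsf{KL}(\mathbb P''\|\mathbb P')\le\delta^2/2$. Pinsker's inequality gives the claim. ∎
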